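\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\V{\mathrm{Var}}
\def\R{\mathbb{R}}
\def\TV{d_{\mathrm{TV}}}
\def\VS{\textsf{(\textbf{VS})}}

\begin{document}
\title{Long memory linear processes can be Studentized if and only if their innovations have infinite Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine when the variance of the sample mean of a long memory linear process can be estimated consistently, if the coefficients of the process contain an unknown slowly varying factor. The answer depends only on the law of the innovations. When it has finite Fisher information, as the normal and lognormal laws do, no estimator and no bootstrap is consistent, even if this law and the memory parameter are known. Moreover, every confidence interval, randomized or not, whose length is asymptotically at most a constant times that of the ideal one has coverage tending to zero along a subsequence for some such process. When the Fisher information is infinite, as for exponential, uniform and discrete innovations, one estimator is consistent for all these processes and requires no knowledge of the model. For every innovation law, consistency can be achieved outside an event of prescribed positive probability.
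\end{abstract}

\section{Introduction}\label{intro}
The central limit theorem (CLT) for the mean of a long memory linear process holds whenever its coefficients are regularly varying, that is, $a_k\sim k^{d-1}L(k)$ with $0<d<1/2$ and $L$ slowly varying (cf. Davydov \cite{Dav}). This is the standard model of long memory. To obtain a confidence interval from the CLT one has to replace $\sigma_n$, the standard deviation of the sum of the $n$ observations, by an estimate. The step is known as Studentization. Refinements of the normal approximation for a Studentized pivot presuppose that it can be carried out.

The available methods restrict $L$. The HAC and MAC estimators (cf. Abadir \textit{et al.} \cite{ADG} and Robinson \cite{Rob}) and the rescaled block bootstrap (cf. Kim and Nordman \cite{KN}) treat the case of an asymptotically constant $L$. So do the randomly weighted pivots of Cs\"org\H{o} \textit{et al.} \cite{CNO} and of Nasari and Ould-Haye \cite{NO}. The latter paper, which is our point of departure, proves a CLT for its pivots in great generality, and Studentizes them under long memory when $a_k\sim ck^{d-1}$. It also reports poor coverage for three bootstrap intervals, and attributes this to underestimation of $\sigma_n$. Hall \textit{et al.} \cite{HJL} and Nordman and Lahiri \cite{NL} allow a nonconstant $L$. They extrapolate from two block lengths to the sample size, under an additional condition on $L$ that justifies the extrapolation.

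Other methods do without an estimate of $\sigma_n$. Self-normalized and fixed bandwidth intervals (cf., e.g., McElroy and Politis \cite{MP} and Bai \textit{et al.} \cite{BTZ}) have lengths that remain random in the limit. Random weights can also be made to dominate the dependence in the data, at the cost of a slower rate (cf. Longla and Peligrad \cite{LP} and Hamadou \textit{et al.} \cite{HLMH}). This leaves the question whether the restrictions on $L$, or these costs, are needed.

In this paper we answer the question for every innovation law with a finite fourth moment. Consistent Studentization is possible if and only if this law has infinite Fisher information for location. Thus it is impossible for Gaussian processes, and for the lognormal innovations of the numerical study in \cite{NO}. For centered $\chi^2_k$ innovations it is possible exactly when $k\le4$. The limit law of the sample mean is the same in all these cases. Lattice innovations, which are an obstacle to Edgeworth expansions, fall on the favorable side.

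The closest earlier result known to us is due to M\"uller \cite{Mul}. He showed that a long run variance estimator which is consistent for Gaussian white noise can be made to fail by Gaussian disturbances that still obey the functional CLT. Our negative result shares with his the idea of perturbing only the lowest frequencies. Here the perturbations must add up to one stationary linear process, with regularly varying coefficients and a prescribed innovation law. Other impossibility theorems concern uniform risk (cf. P\"otscher \cite{Pot}) or cluster dependence (cf. Kojevnikov and Song \cite{KS}), and the mechanism is related to the cost of adaptation in pointwise estimation (cf. Lepski \cite{Lep} and Brown and Low \cite{BL}). Finiteness of the Fisher information is the dividing line in Shepp's theorem \cite{She} on translates of i.i.d.\ sequences. It is also classical that non-Gaussian data reveal more of a filter than its gain (cf. Lii and Rosenblatt \cite{LR}). We know of no earlier counterpart of our positive result. Its proof recovers the partial sums of the innovations, and then certifies a bandwidth by the success of a forecast.

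The rest of the paper is organized as follows. Section \ref{setup} describes the model and states the dichotomy. Section \ref{negative} treats finite Fisher information. Section \ref{positive} constructs the estimator for infinite Fisher information, and shows what remains possible for an arbitrary law. Section \ref{comparison} relates the results to existing confidence intervals. The proofs are given in Section \ref{proofs}.

\section{Studentization under regular variation}\label{setup}
We observe $X_1,\ldots,X_n$ from the linear process
\begin{equation}\label{model}
X_t=\mu+\sum_{k=0}^\infty a_k\zeta_{t-k}.
\end{equation}
The innovations $\zeta_t$ are i.i.d.\ with law $F$. Throughout, $\E\zeta_0=0$, $\E\zeta_0^2=1$ and $\E\zeta_0^4<\infty$. For $0<d<1/2$, let $\mathcal A_d$ be the class of real sequences $a=(a_k)$ such that
\begin{gather}
a_k\sim k^{d-1}L(k)\quad\text{for some positive slowly varying function }L,\label{rv}\\
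\sum_{k\ge1}k^\nu|a_k-a_{k-1}|<\infty\quad\text{for some }\nu\in(0,1).\label{bv}
\end{gather}
Given (\ref{rv}), condition (\ref{bv}) holds with $\nu=1/2$ if $a_k$ is eventually monotone, or if $a_{k+1}/a_k=1+O(1/k)$. Invertibility is not assumed. With $\sigma_n^2=\V(\sum_{t=1}^nX_t)$, it is well known that
\begin{equation}\label{clt}
\sigma_n\sim c_d\,n^{1/2+d}L(n),\qquad n(\bar X_n-\mu)/\sigma_n\Longrightarrow N(0,1),
\end{equation}
where $c_d>0$ depends only on $d$. Hence the ideal interval of level $1-\alpha$ is $\bar X_n\pm z_{\alpha/2}\sigma_n/n$, where $z_{\alpha/2}$ is the upper $\alpha/2$ point of the standard normal law.

The Fisher information of $F$ is $J(F)=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and $J(F)=\infty$ otherwise. We shall use Huber's characterization \cite[Theorem 4.2]{Hub},
\begin{equation}\label{huber}
J(F)=\sup\big\{(\E g'(\zeta_0))^2/\E g^2(\zeta_0):\ g\in C^1_c(\R),\ \E g^2(\zeta_0)>0\big\}.
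\end{equation}
Estimators and intervals may be randomized. That is, they may depend on the data and on auxiliary random variables, such as random weights, which have a known law and are independent of the data. We write $|I|$ for the length of an interval $I$.

\begin{theorem}\label{main}
Fix $F$ and $0<d<1/2$. The following statements are equivalent. In (b)--(d) the procedure may depend on $F$ and $d$, and the stated property is required for every $\mu\in\R$ and $a\in\mathcal A_d$.
\begin{itemize}
\item[(a)] $J(F)=\infty$.
\item[(b)] There are estimators $\hat\sigma_n$ with $\hat\sigma_n/\sigma_n\to1$ in probability.
\item[(c)] There are estimated distribution functions $\hat G_n$ such that, in probability, $\sup_x|\hat G_n(x)-P(\bar X_n-\mu\le x)|\to0$.
\item[(d)] There are intervals $I_n$ with $\liminf_n P(\mu\in I_n)>0$ and $P(|I_n|\le H\sigma_n/n)\to1$ for some finite $H=H(\mu,a)$.
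\end{itemize}
Moreover, one nonrandomized estimator satisfies (b) for all $d\in(0,1/2)$ and all $F$ with $J(F)=\infty$.
\end{theorem}

\section{The effect of finite Fisher information on confidence intervals}\label{negative}
The failure occurs within a small and regular part of $\mathcal A_d$. Put $\rho_0=(1-2d)/4$. Let $\mathcal L_d$ consist of the functions
\[
L(x)=\exp\int_1^x\frac{\rho(y)}{y}\,dy,\qquad x\ge1,
\]
with $\rho$ measurable, $0\le\rho\le\rho_0$, and $\rho(y)\to0$ as $y\to\infty$. These are nondecreasing and slowly varying. To $L\in\mathcal L_d$ we attach the coefficients
\[
a_k=(k+1)^{d-1}L(k+1),\qquad k\ge0.
\]
They are positive and decreasing, so $a\in\mathcal A_d$. If $L$ is eventually constant, then $a_k\sim ck^{d-1}$, which is the long memory model of \cite{NO}.

\begin{theorem}\label{neg}
Let $J(F)<\infty$ and $0<d<1/2$. Let $I_n$ be any intervals with the following property: for every $\mu$ and every eventually constant $L\in\mathcal L_d$, there is a finite $H$ such that
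\begin{equation}\label{short}
P(|I_n|\le H\sigma_n/n)\longrightarrow1.
\end{equation}
Let $\omega\ge1$ be any function that increases to infinity. Then there are $\mu\in\R$, $L\in\mathcal L_d$ with $L\le\omega$, and $n_1<n_2<\cdots$ such that, for this one process and along $n=n_k$,
\[
P(\mu\in I_n)\longrightarrow0\qquad\text{and}\qquad n|I_n|/\sigma_n\longrightarrow0\ \text{ in probability}.
\]
\end{theorem}

\begin{remark}
Take $I_n=\bar X_n\pm\hat\sigma_n/n$. The theorem shows that an estimator which is consistent whenever $a_k\sim ck^{d-1}$ underestimates $\sigma_n$ by an unbounded factor, along a subsequence, for some $L$. This $L$ can be taken to grow more slowly than any given iterated logarithm.
\end{remark}

\section{Studentization by a validated bandwidth}\label{positive}
The usual estimators compute the variance of sums over blocks and rescale it by a power of the number of blocks. They are consistent if this number tends to infinity slowly enough, but how slowly depends on $L$. We choose the number of blocks from the data, by means of two observations.

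First, if $J(F)=\infty$, a nonlinear function of a few differences of the data can have almost the same partial sums as the innovations. For uniform innovations, for instance, the endpoints of the locally centered innovations reveal the local mean that was removed. Second, once the contribution of these innovations is subtracted from the partial sums of the data, what is left is due to the earlier innovations. In the limit it is an analytic function of time, so it can be forecast with arbitrary precision. If the subtraction is made with a wrong scale, a fresh Gaussian term remains, and no forecast can be precise except by chance.

\subsection{The validation scheme}\label{scheme}
Let $N=\lfloor n/7\rfloor$, and relabel the last $7N$ observations as $X_{1-2N},\ldots,X_{5N}$. For $1\le m\le N/2$, put
\[
Y_i(m)=\sum_{-im<t\le-(i-1)m}X_t,\qquad 1\le i\le\lfloor N/m\rfloor,
\]
and let $s(m)$ be the empirical standard deviation of these sums. Empirical variances and covariances are centered at the sample means and divided by the number of terms. Set $b=\lfloor\sqrt N\rfloor$, $r_n=\lfloor\log n\rfloor$ and $K_n=\lfloor\log\log n\rfloor$.

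Fix a countable set $\mathcal D\subset C_c^\infty(\R)$ that contains $0$ and is dense in $C^1_c(\R)$ for the norm $\sup|g|+\sup|g'|$. List all pairs $(g,q)$, where $g\in\mathcal D$ and $q$ is a finite rational vector, as $(g_r,q_r)_{r\ge1}$. By repeating the zero pair and padding with zeros, we arrange that $q_r=(q_{r,0},\ldots,q_{r,r-1})$, $\sum_l|q_{r,l}|\le r$ and $\sup|g_r'|\le r$. Define the instruments
\[
V_t^{(r)}=g_r\Big(\sum_{l=0}^{r-1}q_{r,l}(X_{t-l}-X_{t-l-1})\Big).
\]
The scheme \VS\ has three steps.

\medskip\noindent
\textit{Step 1 (Candidates).} Let $\hat d$ be the point of the grid $\{j/r_n:0\le j<r_n/2\}$ nearest to $\log_2(s(2b)/s(b))-1/2$. For $1\le K\le K_n$ put
\[
M_K=2^{K^2},\qquad \hat s_K=M_K^{1/2+\hat d}\,s(\lfloor N/M_K\rfloor).
\]
These are the candidate estimators of $\sigma_N$.

\medskip\noindent
\textit{Step 2 (Instrument).} Let $Z_i^{(r)}=b^{-1/2}\sum_{-ib<t\le-(i-1)b}V_t^{(r)}$. Choose $\hat r\le r_n$ to minimize the empirical variance of $Z_i^{(r)}-Y_i(b)/s(b)$, $1\le i\le\lfloor N/b\rfloor$. Write $V_t=V_t^{(\hat r)}$.

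\medskip\noindent
\textit{Step 3 (Forecast).} Let $\bar X$ and $\bar V$ be the averages of $X_t$ and $V_t$ over $1\le t\le N$. For $3\le x\le5$ put
\[
R_K(x)=\frac1{\hat s_K}\sum_{t=1}^{\lfloor xN\rfloor}(X_t-\bar X)-\frac{1+\hat d}{\sqrt N}\sum_{t=1}^{\lfloor xN\rfloor}\Big(x-\frac tN\Big)^{\hat d}(V_t-\bar V).
\]
For a function $h$, let $\mathcal E_Kh=h(5)-p(5)$, where $p$ is the polynomial of degree at most $K$ that interpolates $h$ at the points $3+j/K$, $0\le j\le K$. Say that level $K$ \emph{passes} if $\hat s_K>0$ and $|\mathcal E_KR_K|\le(3/4)^K$. Let $\hat K$ be the largest $K\le K_n$ that passes, and put
\begin{equation}\label{estimator}
\hat\sigma_n=(n/N)^{1/2+\hat d}\,\hat s_{\hat K}.
\end{equation}
Ties are resolved by taking the smallest index. If (\ref{estimator}) is undefined, we put $\hat\sigma_n=1$.

\begin{theorem}\label{pos}
Let $J(F)=\infty$, $0<d<1/2$, $a\in\mathcal A_d$ and $\mu\in\R$. Then $\hat\sigma_n/\sigma_n\to1$ in probability. Consequently, $\bar X_n\pm z_{\alpha/2}\hat\sigma_n/n$ has asymptotic coverage $1-\alpha$, and the ratio of its length to that of the ideal interval tends to one in probability.
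\end{theorem}

\begin{remark}
The scheme is designed to prove existence. Its tuning sequences grow very slowly, and we make no claim about its behavior at moderate sample sizes. Condition (\ref{bv}) is used only to ensure that the instruments have short memory. We do not know whether it can be omitted from Theorem \ref{pos}.
\end{remark}

\subsection{Studentization with a prescribed probability of failure}
For an arbitrary $F$ we use Step 1 alone, together with Lepski's rule \cite{Lep}. Fix $0<\eta<1$ and put
\[
K_0=\big\lceil\max\{\log_2(8/\eta),\ 3/(1/2-\hat d)\}\big\rceil.
\]
Let $\tilde K$ be the largest $K\in[K_0,K_n]$ such that $|\log(\hat s_K/\hat s_j)|\le2^{1-j}$ for all $K_0\le j\le K$. Define $\tilde\sigma_n=(n/N)^{1/2+\hat d}\hat s_{\tilde K}$, or $\tilde\sigma_n=1$ if this is undefined.

\begin{theorem}\label{eta}
For every $F$, every $0<d<1/2$, every $a$ satisfying (\ref{rv}), every $\mu$ and every $\delta>0$,
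\[
\liminf_{n\to\infty}P\big(|\tilde\sigma_n/\sigma_n-1|\le\delta\big)\ge1-\eta.
\]
Hence, for $\eta<\alpha$, the interval $\bar X_n\pm z_{(\alpha-\eta)/2}\tilde\sigma_n/n$ has asymptotic coverage at least $1-\alpha$.
\end{theorem}

\noindent
The estimator depends on $\eta$ but not on $\delta$. By Theorem \ref{main}, when $J(F)<\infty$ no estimator has this property with $\eta=0$. A similar dependence on the confidence level arises for sub-Gaussian estimators of a mean (cf. Devroye \textit{et al.} \cite{DLLO}).

\section{Comparison to randomized and bootstrap confidence intervals}\label{comparison}
Suppose in this section that $J(F)<\infty$.

The classical HAC interval satisfies (\ref{short}). So does the randomized interval of \cite[Section 4.2]{NO}, when its window constant tends to a limit other than the mean of the weights. Each of them therefore has coverage tending to zero along a subsequence for some $L\in\mathcal L_d$. Theorem \ref{neg} also shows that no other choice of weights, bandwidth or estimator of $d$ can prevent this while (\ref{short}) is retained.

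For the bootstrap, the implication (c)$\Rightarrow$(a) in Theorem \ref{main} shows that no block, sieve or other resampling scheme estimates the law of $\bar X_n-\mu$ consistently over $\mathcal A_d$. For the same reason, the conditions on $L$ that are imposed on the Studentizers of \cite{HJL,NL} cannot simply be dropped. These statements do not concern the resampling of self-normalized statistics, whose limit laws do not involve $L$.

Finally, any interval that is valid over $\mathcal A_d$ must violate (\ref{short}). There is then a process with $a_k\sim ck^{d-1}$ for which
\[
\limsup_{n\to\infty}P(|I_n|>H\sigma_n/n)>0\qquad\text{for every }H<\infty.
\]
Self-normalized intervals meet this requirement because their limiting relative lengths are unbounded random variables. The intervals of \cite{LP,HLMH} meet it by being of a larger order. Theorem \ref{eta} shows that, outside an event of arbitrarily small probability, the length can be kept arbitrarily close to the ideal one.

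\section{Proofs}\label{proofs}
We write $\|\cdot\|$ for the $\ell^2$ norm of a sequence, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $*$ for convolution, and $\nabla y_t=y_t-y_{t-1}$. We put $a_k=0$ for $k<0$, and $\mathcal F_t=\sigma(\zeta_s:s\le t)$. The positive constants $c,C$ may change from line to line.

\subsection*{Proof of Theorem \ref{neg}}
Let $P^n_{\mu,L}$ be the joint law of $X_1,\ldots,X_n$ and the auxiliary variables. These variables affect neither total variation distances nor likelihood ratios, so they can be ignored in the three lemmas below. In the first two lemmas the constants depend only on $d$ and $F$.

\begin{lemma}\label{inverse}
Let $L\in\mathcal L_d$, and let $y$ be a finitely supported sequence on $\mathbb Z$. Let $v$ be the solution of $a*v=y$ that vanishes to the left of the support of $y$. Then $v_t$ is a linear function of $(y_s)_{s\le t}$, and for every $n\ge1$,
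\[
\|v\|\le C\|y\|,\qquad\|\nabla v\|\le C\|\nabla y\|,\qquad
\|v\|^2\le C\,\frac{\|y\|^2+n^2\|\nabla y\|^2}{n^{2d}L(n)^2}.
\]
\end{lemma}

\begin{proof}
Put $\phi(x)=x^{d-1}L(x)$. Since $d+\rho<1/2$, we have $\phi(x)/(2x)\le-\phi'(x)\le\phi(x)/x$ almost everywhere. So $\phi$ decreases, $x\phi(x)$ increases, and
\[
p_k:=a_{k-1}-a_k\ge\phi(k+1)/(2k+2)\ge ck^{d-2},\qquad k\ge1.
\]
For $|z|\le1$, $z\ne1$, the function $a(z)=\sum_k a_kz^k$ satisfies
\begin{equation}\label{realpart}
(1-z)a(z)=\sum_{k\ge1}p_k(1-z^k),
\end{equation}
and each term has a nonnegative real part. The function $(1-z)^{1-d}$ has a representation of the same form, with positive coefficients of order $k^{d-2}$. Therefore
\[
|(1-z)a(z)|\ge c\,\mathrm{Re}\,(1-z)^{1-d}\ge c|1-z|^{1-d}.
\]
Thus $1/a(z)$ is bounded and analytic in the unit disc, and $v$ is the convolution of $y$ with its Taylor coefficients. This gives the first two bounds.

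Let $0<|\lambda|\le1/2$ and $x=1/|\lambda|$. Keeping only the terms with $x/2\le k\le x$ in the real part of (\ref{realpart}), we get $|a(e^{i\lambda})|\ge cx\phi(x)$. The two monotonicity properties of $\phi$ then yield
\[
|a(e^{i\lambda})|\ge c\,n\phi(n)/(1+n|\lambda|).
\]
This also holds for $1/2<|\lambda|\le\pi$, since $|a|\ge c$ and $\phi\le1$. Parseval's identity gives the third bound.
\end{proof}

As $J=J(F)$ is finite, $\sqrt f$ has a weak derivative in $L^2$ with squared norm $J/4$. Hence
\begin{equation}\label{hell}
\int\big(\sqrt{f(x+v)}-\sqrt{f(x)}\big)^2dx\le Jv^2/4,
\end{equation}
and $(\sqrt{f(\cdot+v)}-\sqrt f)/v$ converges in $L^2$ as $v\to0$. By subadditivity of the squared Hellinger distance, translating finitely many innovations by a constant vector $v$ changes their law by at most $\sqrt J\|v\|/2$ in total variation.

Let $\chi_t$ equal $1$ on $[0,n]$, vanish outside $(-n,2n)$, and be linear on the two remaining intervals. Then $\|\chi\|^2\le3n$ and $\|\nabla\chi\|^2=2/n$.

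\begin{lemma}\label{tv}
There is a constant $C_1\ge1$ such that, for $L,L'\in\mathcal L_d$,
\begin{itemize}
\item[(i)] $\TV(P^n_{\mu,L},P^n_{\mu+h,L})\le C_1|h|\,n^{1/2-d}/L(n)$;
\item[(ii)] $\TV(P^n_{\mu,L},P^n_{\mu,L'})\le C_1\sqrt n\,x^{d+\rho_0-1/2}$, if $L=L'$ on $[1,x]$ and $x\ge n$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), apply Lemma \ref{inverse} to $y=h\chi$. Adding $v_t$ to $\zeta_t$ for $-n<t\le n$ adds $h$ to each of $X_1,\ldots,X_n$, and $\|v\|\le C|h|n^{1/2-d}/L(n)$.

For (ii), construct both processes from the same innovations. Their difference $y=(y_1,\ldots,y_n)$ is $\mathcal F_0$-measurable. Since $L(k),L'(k)\le k^{\rho_0}$, we have $\E\|y\|^2\le Cnx^{2d+2\rho_0-1}$. Given $\mathcal F_0$, this difference is produced by translating $\zeta_1,\ldots,\zeta_n$ by a vector of norm at most $C\|y\|$. Taking expectations proves (ii).
\end{proof}

The next lemma says that multiplying $L$ by any fixed factor, at lags of order $n$ and beyond, cannot be detected with certainty. The likelihood calculation is of the type used by Swensen \cite{Swe}.

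\begin{lemma}\label{contig}
Let $L\in\mathcal L_d$ be eventually constant, $0<\theta<1$ and $0<\bar\rho\le\rho_0$. Obtain $L^{(n)}$ from $L$ by changing $\rho$ to $\bar\rho$ on $[\theta n,n]$. If $P^n_{\mu,L}(E_n)\to0$, then $P^n_{\mu,L^{(n)}}(E_n)\to0$.
\end{lemma}

\begin{proof}
Here the constants may depend on $L,\theta,\bar\rho$. Let $u=a^{(n)}-a$ be the difference of the two coefficient sequences. It vanishes for $k+1\le\theta n$, and $|u_k|\le Ck^{d-1}$, $|\nabla u_k|\le Ck^{d-2}$. So $\|u\|^2\le Cn^{2d-1}$ and $\|\nabla u\|^2\le Cn^{2d-3}$. For $y_t=\chi_t\,(u*\zeta)_t$ it follows that
\[
\E\|y\|^2\le Cn^{2d},\qquad\E\|\nabla y\|^2\le Cn^{2d-2}.
\]
Let $v$ be given by Lemma \ref{inverse}, applied with $L$. Then $\E\|v\|^2\le C$ and $\E\|\nabla v\|^2\to0$. Since $v_t^2\le2\|v\|\|\nabla v\|$, we get $\max_t\E v_t^2\to0$. For large $n$ we have $u_0=0$, so $v_t$ is a linear form in $(\zeta_s)_{s<t}$. In particular $\E v_t^4\le C(\E v_t^2)^2$, and hence
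\begin{equation}\label{vbounds}
\sum_t\E v_t^2\le C,\qquad\sum_t\E v_t^4\longrightarrow0.
\end{equation}

Put $\zeta_t'=\zeta_t+v_t$. Then $\zeta'_t=\zeta_t$ for $t\le-n$, and $(a*\zeta')_t=(a^{(n)}*\zeta)_t$ for $1\le t\le n$. Given $\mathcal F_{-n}$, the map from $(\zeta_t)_{-n<t\le n}$ to $(\zeta'_t)_{-n<t\le n}$ is affine and triangular with unit diagonal. So the conditional density of the latter vector, evaluated at its realized value, is $\prod f(\zeta_t)$. For every $T>0$ we conclude that
\begin{equation}\label{lr}
P^n_{\mu,L^{(n)}}(E_n)\le e^{2T}P^n_{\mu,L}(E_n)+P\Big(\sum_{-n<t\le n}\log(1+\xi_t)<-T\Big),
\end{equation}
where $\xi_t=\sqrt{f(\zeta_t+v_t)/f(\zeta_t)}-1$. By (\ref{hell}),
\[
|\E(\xi_t\mid\mathcal F_{t-1})|\le Jv_t^2/8,\qquad\E(\xi_t^2\mid\mathcal F_{t-1})\le Jv_t^2/4.
\]
In view of (\ref{vbounds}), both $\sum\xi_t$ and $\sum\xi_t^2$ are bounded in $L^1$.

For real $v$ let $p(v)=P(f(\zeta_0+v)<f(\zeta_0)/4)$. As $v\to0$, the variables $v^{-1}(\sqrt{f(\zeta_0+v)/f(\zeta_0)}-1)$ converge in $L^2$. Their squares are therefore uniformly integrable, and $p(v)=o(v^2)$. So for each $\epsilon>0$ there is $C_\epsilon$ with $p(v)\le\epsilon v^2+C_\epsilon v^4$ for all $v$. By (\ref{vbounds}),
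\[
P(\min_t\xi_t<-1/2)\le\sum_t\E p(v_t)\longrightarrow0.
\]
For $\xi\ge-1/2$ we have $\log(1+\xi)\ge\xi-\xi^2$. Thus the last term of (\ref{lr}) is at most $C/T+o(1)$. Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

We now construct the process, starting from $\mu_1=0$ and $L_1\equiv1$. Suppose that $\mu_k$ and an eventually constant $L_k\le\omega$ have been chosen. By (\ref{short}) and (\ref{clt}), there is $H_k\ge1$ such that
\[
P^n_{\mu_k,L_k}(|I_n|\le w)\to1,\qquad w=w(k,n)=H_kL_k(\infty)n^{d-1/2}.
\]
Put $\Lambda_k=2C_1k^2H_k$ and $\theta_k=\Lambda_k^{-k/\rho_0}$. Let $L_{k+1}$ be obtained from $L_k$ by setting $\rho=\rho_0/k$ on $[\theta_kn,n]$, where $n=n_k$ is to be chosen. For large $n$ we have $L_{k+1}(n)=\Lambda_kL_k(\infty)$ and $L_{k+1}\le\omega$. By Lemma \ref{contig}, we also have for large $n$
\[
P^n_{\mu_k,L_{k+1}}(|I_n|\le w)\ge1-1/k.
\]
An interval of length at most $w$ meets at most one of the $k$ intervals with centers $\mu_k+2jw$, $1\le j\le k$, and radius $w/4$. So one of these centers, which we call $\mu_{k+1}$, is such that the event
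\[
G_k=\big\{|I_n|\le w,\ \ I_n\cap[\mu_{k+1}-w/4,\ \mu_{k+1}+w/4]=\emptyset\big\}
\]
has probability at least $1-2/k$ under $P^n_{\mu_k,L_{k+1}}$. By Lemma \ref{tv}(i), replacing $\mu_k$ by $\mu_{k+1}$ changes this probability by at most $2C_1kH_k/\Lambda_k=1/k$.

By both parts of Lemma \ref{tv}, there are then $x_k>n_k$ and $0<h_k<w/4$ such that
\begin{equation}\label{stable}
P^{n_k}_{\mu,L}(G_k)\ge1-4/k\quad\text{whenever } |\mu-\mu_{k+1}|\le h_k\ \text{ and }\ L=L_{k+1}\text{ on }[1,x_k].
\end{equation}
Since $w(k,n)\to0$ as $n\to\infty$, we can take $n_k$ so large that, in addition, $\theta_kn_k>x_i$ and $2kw(k,n_k)\le2^{-k}h_i$ for all $i<k$.

The limits $\mu=\lim\mu_k$ and $L=\lim L_k$ exist and satisfy the conditions in (\ref{stable}) for every $k$. Also $L\le\omega$. The function $\rho$ of $L$ equals $\rho_0/k$ on $[\theta_kn_k,n_k]$ and vanishes elsewhere, so $L\in\mathcal L_d$. On $G_k$ we have $\mu\notin I_{n_k}$, and by (\ref{clt}),
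\[
\frac{n_k|I_{n_k}|}{\sigma_{n_k}}\le\frac{n_kw(k,n_k)}{\sigma_{n_k}}\sim\frac{H_k}{c_d\Lambda_k}\longrightarrow0.
\]
This proves Theorem \ref{neg}. $\square$

\subsection*{Proof of Theorem \ref{pos}}
From now on the constants may depend on $a$ and $F$. We use the labeling of Subsection \ref{scheme}. Put $A_k=a_0+\cdots+a_k$, with $A_k=0$ for $k<0$.

We recall the standard consequences of (\ref{rv}) (cf. \cite{BGT,Dav}). The sequence $A_k$ is regularly varying with index $d$, and $\max_{k\le m}|A_k|\le CA_m$ for large $m$. For each real $x$, as $N\to\infty$,
\begin{equation}\label{kernel}
\big(A_{\lfloor xN\rfloor-\lceil uN\rceil}-A_{-\lceil uN\rceil}\big)/A_N\longrightarrow(x-u)_+^d-(-u)_+^d\quad\text{in }L^2(du).
\end{equation}
Let $v_d$ be the squared norm of this limit when $x=1$. Then $\sigma_N^2\sim v_dNA_N^2$. Moreover, $N^{-1/2}\sum_t\zeta_th_N(t/N)\Rightarrow\int h\,dW$, jointly for finitely many sequences of step functions $h_N\to h$ in $L^2$, where $W$ is a two-sided Brownian motion. In particular, the partial sums of $X_t-\mu$, divided by $\sigma_N$, converge in finite-dimensional distributions to the fractional Brownian motion
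\[
B(x)=v_d^{-1/2}\int\big((x-u)_+^d-(-u)_+^d\big)\,dW(u).
\]
For $x>0$ write $B=B^-+B^+$, the two terms being the integrals over $u<0$ and over $u>0$. Finally, put
\[
\kappa=\frac1{(1+d)\sqrt{v_d}}=\lim_{m\to\infty}\kappa_m,\qquad\text{where }\ \kappa_m=\frac{A_0+\cdots+A_{m-1}}{\sqrt m\,\sigma_m}.
\]

\begin{lemma}\label{cand}
Assume (\ref{rv}), with $F$ arbitrary. Then $s(b)/\sigma_b\to1$ and $\hat d\to d$ in probability. For fixed $K$, jointly with the above limits, $\hat s_K/\sigma_N\Rightarrow S_K$, where $S_K>0$ almost surely and
\begin{equation}\label{SK}
\E|S_K^2-1|\le3\cdot2^{-K^2(1/2-d)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $m=b$ or $m=2b$. Remove from $(Y_i(m)-m\mu)/\sigma_m$ the innovations that precede its block by more than $km$ steps. By (\ref{kernel}), the variance of the removed part tends to zero as $n\to\infty$ and then $k\to\infty$. The remaining variables are $k$-dependent, with bounded fourth moments, and their number tends to infinity. Chebyshev's inequality gives $s(m)/\sigma_m\to1$. Since $\sigma_{2b}/\sigma_b\to2^{1/2+d}$, we get $\hat d\to d$.

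Let $M=M_K$. The limit $S_K^2$ is the empirical variance of $M$ consecutive terms of standard fractional Gaussian noise. Their correlations $\varrho_{ij}$ lie in $[0,1]$, and their average has variance $M^{-2}\sum\varrho_{ij}=M^{2d-1}$. The average of their squares has mean one and variance $2M^{-2}\sum\varrho_{ij}^2\le2M^{2d-1}$. Hence $\E|S_K^2-1|\le\sqrt2M^{d-1/2}+M^{2d-1}$, which gives (\ref{SK}).
\end{proof}

\medskip\noindent
\textit{Dependence of the instruments.}
We use projection bounds of the kind developed by Wu \cite{Wu}. Fix $r$ and write $U_t=U_t^{(r)}=V_t^{(r)}-\E V_t^{(r)}$. The argument of $g_r$ is $(\beta*\zeta)_t$, where $\beta=q_r*\nabla a$. Define the orthogonal projections
\[
Q_jU=\E(U\mid\zeta_s,\ s\ge j)-\E(U\mid\zeta_s,\ s>j).
\]
Then $U_t=\sum_{j\le t}Q_jU_t$. Replacing $\zeta_j$ by an independent copy shows that
\[
\|Q_jU_t\|_4\le\delta_{t-j}:=2r\|\zeta_0\|_4|\beta_{t-j}|,\qquad\text{and by (\ref{bv}),}\quad\sum_{k\ge0}(1+k)^\nu\delta_k\le Cr^3.
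\]
Consequently $|\E\zeta_0U_k|\le\delta_k$ and $|\mathrm{Cov}(U_0,U_h)|\le\sum_k\delta_k\delta_{k+|h|}$. Put
\[
\gamma_r=\sum_{k\ge0}\E\zeta_0U_k,\qquad\tau_r^2=\sum_{h\in\mathbb Z}\mathrm{Cov}(U_0,U_h),\qquad e_r(c)^2=\tau_r^2-2c\gamma_r+c^2.
\]
Thus $e_r(c)$ is the long run standard deviation of $U_t-c\zeta_t$. This is a seminorm of the process, so $|e_r(c)-e_r(c')|\le|c-c'|$.

Let the weights $w_t$ be supported on $m$ consecutive integers, with $\sum|\nabla w_t|\le C$. Then $|\sum_tw_t(w_{t+h}-w_t)|\le C\min(|h|,m)\le Cm(|h|/m)^\nu$. For bounded $c$ it follows that
\begin{equation}\label{var}
\frac1m\V\sum_tw_t(U_t-c\zeta_t)=\frac{\|w\|^2}{m}\,e_r(c)^2+O(r^6m^{-\nu}).
\end{equation}

Partition the times $t\le0$ into blocks of length $b$, as in Step 2. Partition each of the intervals $(jN,(j+1)N]$, $0\le j\le4$, into blocks of lengths between $b$ and $2b$. Let $t_*$ be the first point of the block containing $t$, and put
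\[
\tilde U_t=\E(U_t\mid\zeta_s,\ s\ge t_*)=\sum_{j=t_*}^tQ_jU_t.
\]
This variable depends only on the innovations in the block of $t$. Burkholder's, Minkowski's and Young's inequalities give, for any weights,
\begin{equation}\label{four}
\Big\|\sum_tw_t\tilde U_t\Big\|_4\le C\Big(\sum_j\Big(\sum_t|w_t|\delta_{t-j}\Big)^2\Big)^{1/2}\le Cr^3\|w\|.
\end{equation}
If the weights are bounded and supported on a union $I$ of blocks, orthogonality gives
\begin{equation}\label{block}
\Big\|\sum_tw_t(U_t-\tilde U_t)\Big\|_2^2\le C\sum_j\Big(\sum_{t\in I:\,t_*>j}\delta_{t-j}\Big)^2\le Cr^3\sum_{t\in I}\sum_{k>t-t_*}\delta_k\le Cr^6b^{-\nu}\,\#I.
\end{equation}
Below, $\varepsilon_n$ denotes a deterministic sequence that is $O(n^{-c})$ for some $c>0$, not always the same one. Powers of $r_n$ are absorbed in $\varepsilon_n$.

The next lemma is the only place where the Fisher information enters.

\begin{lemma}\label{exist}
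If $J(F)=\infty$, then $\inf_re_r(\kappa)=0$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$. By (\ref{huber}), rescaling and approximation, there is $g\in\mathcal D$ with
\[
|\E g'(\zeta_0)+\kappa|<\epsilon,\qquad\E g^2(\zeta_0)<\epsilon^2.
\]
In the rest of this proof the constants depend only on $g$ and $\E\zeta_0^4$.

The function $\Delta(z)=\sum_k\nabla a_k\,z^k$ is analytic in the unit disc, continuous on its closure, and not identically zero. Hence it is nonzero almost everywhere on the unit circle. Also $\Delta(1)=0$. Take $\epsilon'>0$ small, and approximate $\bar\Delta/(|\Delta|^2+\epsilon')$ uniformly on the circle by $z^{-p}q(z)$, where $q$ is a polynomial with rational coefficients. We obtain an absolutely convergent series
\[
\psi(z)=z^{-p}q(z)\Delta(z)=\sum_{k\in\mathbb Z}\psi_kz^k=1+\sum_{k\in\mathbb Z}D_kz^k
\]
such that $\sup_{|z|=1}|\psi(z)|\le2$, $\psi(1)=0$, and $\|D\|\le1$ is as small as we please. Let $(g_r,q_r)=(g,q)$. Then $V^{(r)}_{t+p}=g(y_t)$, where $y=\psi*\zeta=\zeta+D*\zeta$.

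We use the Efron--Stein inequality in the form $\V\,T\le\sum_j\|T-T^{(j)}\|_2^2$, where $T^{(j)}$ is obtained from $T$ by setting $\zeta_j=0$ (cf. \cite[Chapter 3]{BLM}). Let $G$ have bounded first and second derivatives, let $w$ be finitely supported, and let $T=\sum w_tG(y_t)$. Taylor's formula gives
\[
G(y_t)-G(y_t^{(j)})=\psi_{t-j}\zeta_jG'(y_t^{(j)})+O(\psi_{t-j}^2\zeta_j^2).
\]
Here $\zeta_j$ is independent of $y^{(j)}$, and $G'(y_t^{(j)})=G'(y_t)+O(|\psi_{t-j}\zeta_j|)$. Therefore
\begin{equation}\label{es}
\|T-T^{(j)}\|_2\le\Big\|\sum_tw_t\psi_{t-j}G'(y_t)\Big\|_2+C\sum_t|w_t|\psi_{t-j}^2.
\end{equation}
Square and sum over $j$. Use Parseval's identity with $|\psi(z)|\le2$ for the first term, and Young's inequality for the second. Taking $G=g'$, we find
\begin{equation}\label{es2}
\V\sum_tw_tg'(y_t)\le C\|w\|^2.
\end{equation}

Now put $\gamma=\E g'(y_0)$, $G(x)=g(x)-\gamma x$ and $T=\sum_{t=1}^m(G(y_t)-G(\zeta_t))$. The term with $t=j$ has $L^2$ norm at most $C\|D\|$, both in $T$ and in $T^{(j)}$. For $t\ne j$, setting $\zeta_j=0$ affects only $G(y_t)$, and $\psi_{t-j}=D_{t-j}$. Apply (\ref{es}) to these terms. Since $G'(y_t)=g'(y_t)-\gamma$ is centered, (\ref{es2}) yields
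\[
\|T-T^{(j)}\|_2\le C\|D\|\,\mathbf 1\{1\le j\le m\}+C\Big(\sum_{t=1}^mD_{t-j}^2\Big)^{1/2}.
\]
Hence $\V\,T\le Cm\|D\|^2$. Finally,
\[
g(y_t)-\kappa\zeta_t=\big(G(y_t)-G(\zeta_t)\big)+g(\zeta_t)+\gamma y_t-(\gamma+\kappa)\zeta_t.
\]
The long run variance of $y_t$ is $\psi(1)^2=0$, and $|\gamma-\E g'(\zeta_0)|\le C\|D\|$. The shift by $p$ does not affect the long run variance. So $e_r(\kappa)\le2\epsilon+C\|D\|$, which proves the lemma.
\end{proof}

\begin{lemma}\label{select}
If $J(F)=\infty$, then $e_{\hat r}(\kappa)\to0$ in probability.
\end{lemma}

\begin{proof}
Fix $r\le r_n$. Let $\tilde Z_i$ be $b^{-1/2}$ times the sum of $\tilde U_t$ over the $i$th block of Step 2. These variables are i.i.d.\ and centered. By (\ref{var})--(\ref{block}),
\[
\|Z_i^{(r)}-\E Z_i^{(r)}-\tilde Z_i\|_2\le\varepsilon_n,\qquad\|\tilde Z_i\|_4\le Cr^3,\qquad\E\tilde Z_i^2=\tau_r^2+O(\varepsilon_n).
\]
There are about $\sqrt N$ blocks. So the empirical variance of the $Z_i^{(r)}$ differs from $\tau_r^2$ by at most $\varepsilon_n$ in $L^1$.

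Write $(Y_i(b)-b\mu)/\sigma_b=Y_i'+Y_i''$, where $Y_i'$ involves the innovations of the $i$th block and $Y_i''$ involves the earlier ones. When the blocks are taken in order of time, the products $\tilde Z_iY_i''$ are martingale differences. The products $\tilde Z_iY_i'$ are i.i.d., with mean
\[
\frac1{\sqrt b\,\sigma_b}\sum_{u=0}^{b-1}A_u\sum_{k=0}^u\E\zeta_0U_k=\kappa_b\gamma_r+O(r^3b^{-\nu}).
\]
Both kinds of products have variance at most $Cr^6$, and the average of the $\tilde Z_i$ has $L^2$ norm at most $\varepsilon_n$. So the empirical covariance of $Z_i^{(r)}$ and $Y_i(b)/\sigma_b$ differs from $\kappa_b\gamma_r$ by at most $\varepsilon_n$ in $L^1$.

By summing over $r\le r_n$, both approximations hold uniformly in $r$. Put $\kappa'=\kappa_b\sigma_b/s(b)$, which tends to $\kappa$ in probability by Lemma \ref{cand}. Uniformly in $r\le r_n$, the criterion of Step 2 equals
\[
\tau_r^2-2\kappa'\gamma_r+1+o_P(1)=e_r(\kappa')^2+1-\kappa'^2+o_P(1).
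\]
Hence $e_{\hat r}(\kappa)\le\min_{r\le r_n}e_r(\kappa)+o_P(1)$, and Lemma \ref{exist} applies.
\end{proof}

\medskip\noindent
\textit{Use of the selected instrument.}
The variables $\hat r$, $\hat d$ and $\hat s_K$ are $\mathcal F_0$-measurable. For each fixed $r$, the variables $\tilde U^{(r)}_t$ with $t>0$ are independent of $\mathcal F_0$. From now on $U_t$ and $\tilde U_t$ refer to the index $\hat r$. Fix $x_0\in\{0,4\}$ and $x_0<x\le5$, and let
\[
\hat w_t=(x-t/N)^{\hat d}\,\mathbf 1\{x_0N<t\le xN\},
\]
with $w_t$ defined in the same way using $d$. The pair $(\hat r,\hat d)$ takes at most $r_n^2$ values. Summing (\ref{block}) over these values, we obtain
\begin{equation}\label{replace}
\Big\|N^{-1/2}\sum_t\hat w_t(U_t-\tilde U_t)\Big\|_2\le\varepsilon_n.
\end{equation}
Apply (\ref{var}) and (\ref{block}) to each value of the pair, and use $N^{-1}\|\hat w-w\|^2\to0$ in probability. With Lemma \ref{select}, this gives
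\begin{equation}\label{track}
\frac1N\,\E\Big[\Big(\sum_t\hat w_t\tilde U_t-\kappa\sum_tw_t\zeta_t\Big)^2\ \Big|\ \mathcal F_0\Big]\le Ce_{\hat r}(\kappa)^2+o_P(1)=o_P(1).
\end{equation}
Both statements also hold with $\hat w_t=w_t=\mathbf 1\{0<t\le N\}$.

\begin{lemma}\label{pass}
$\displaystyle\lim_{K\to\infty}\liminf_{n\to\infty}P(\text{level }K\text{ passes})=1$.
\end{lemma}

\begin{proof}
Fix $K$. Recall that $(1+d)\kappa=v_d^{-1/2}$. By Lemma \ref{cand}, (\ref{replace}) and (\ref{track}), the values of $R_K$ at the interpolation points and at $5$ converge jointly in law to those of
\[
R(x)=S_K^{-1}\big(B(x)-xB(1)\big)-B^+(x)+\kappa W(1)x^{1+d}.
\]
The functional $\mathcal E_K$ is linear and annihilates affine functions. Hence
\begin{equation}\label{limit}
\mathcal E_KR=S_K^{-1}\mathcal E_KB^-+(S_K^{-1}-1)\,\mathcal E_KB^++\kappa W(1)\,\mathcal E_K(x^{1+d}).
\end{equation}
For smooth $h$, the remainder formula for interpolation gives
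\[
|\mathcal E_Kh|\le2^{K+1}\sup_{[3,5]}|h^{(K+1)}|/(K+1)!.
\]
So $|\mathcal E_K(x^{1+d})|\le C(2/3)^K$, and $|\mathcal E_K((x+u)^d)|\le2^{K+1}(3+u)^{d-K-1}$ for $u\ge0$. Squaring the last bound and integrating over $u$, we get $\|\mathcal E_KB^-\|_2\le C(2/3)^K$.

The absolute values of the Lagrange coefficients at the point $5$ add up to at most
\[
\sum_{j=0}^K\frac{(2K)^K}{j!\,(K-j)!}=\frac{(4K)^K}{K!}\le11^K,
\]
so $\|\mathcal E_KB^+\|_2\le C\,11^K$. By (\ref{SK}), as $K\to\infty$, the right side of (\ref{limit}) is
\[
O_P\big((2/3)^K\big)+O_P\big(11^K2^{-K^2(1/2-d)}\big)=o_P\big((3/4)^K\big).
\]
The portmanteau theorem completes the proof.
\end{proof}

\begin{lemma}\label{false}
For $0<\delta<1$ there is $C_\delta$ such that, for every $K_1\ge1$,
\[
\limsup_{n\to\infty}P\big(\text{some }K\in[K_1,K_n]\text{ passes and has }|\sigma_N/\hat s_K-1|\ge\delta\big)\le C_\delta(3/4)^{K_1}.
\]
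\end{lemma}

\begin{proof}
Let $\lambda_K=\sigma_N/\hat s_K$, considered on the event $\hat s_K>0$. The variables $\bar X$, $\bar V$ and $R_K(x)$, $x\le4$, are $\mathcal F_{4N}$-measurable. Therefore
\[
\mathcal E_KR_K=\Gamma_K+\lambda_KT'-T''+T''',
\]
where $\Gamma_K$ is $\mathcal F_{4N}$-measurable,
\[
T'=\frac1{\sigma_N}\sum_{t=4N+1}^{5N}A_{5N-t}\zeta_t,\qquad T''=\frac{1+\hat d}{\sqrt N}\sum_{t=4N+1}^{5N}\Big(5-\frac tN\Big)^{\hat d}\tilde U_t,
\]
and $T'''$ is the error made in replacing $U_t$ by $\tilde U_t$. This error does not depend on $K$. By (\ref{replace}) and Markov's inequality, $P(|T'''|>\varepsilon_n)\to0$ for a suitable $\varepsilon_n$.

By (\ref{kernel}), $\|T'\|_2\to\varsigma:=(v_d(1+2d))^{-1/2}$. By (\ref{kernel}) and (\ref{track}), there are events $\Omega_n\in\mathcal F_0$ with $P(\Omega_n)\to1$ on which
\[
\E\big((T'-T'')^2\mid\mathcal F_{4N}\big)=\E\big((T'-T'')^2\mid\mathcal F_0\big)\le(\delta\varsigma/4)^2.
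\]
These events do not depend on $K$ either.

Condition on $\mathcal F_{4N}$, and suppose that $\Omega_n$ occurs and $|\lambda_K-1|\ge\delta$. For large $n$, the conditional standard deviation of
\[
\lambda_KT'-T''=(\lambda_K-1)T'+(T'-T'')
\]
is at least $|\lambda_K-1|\varsigma/4\ge\delta\varsigma(1+\lambda_K)/12$. Grouped by blocks, this variable is a sum of at most $N/b$ conditionally independent centered terms. By (\ref{four}), and the corresponding bound for $\zeta_t$, each term has conditional $L^4$ norm at most $C(1+\lambda_K)r_n^3\sqrt{b/N}$. The Lyapunov ratio is thus at most $C_\delta r_n^9\sqrt{b/N}\le C_\delta\varepsilon_n$. The Berry--Esseen theorem yields
\[
P\big(|\Gamma_K+\lambda_KT'-T''|\le(3/4)^K+\varepsilon_n\ \big|\ \mathcal F_{4N}\big)\le C_\delta\big((3/4)^K+\varepsilon_n\big),
\]
uniformly in $K$. Sum over $K_1\le K\le K_n$, and note that $K_n\varepsilon_n\to0$.
\end{proof}

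Suppose that level $K_1$ passes, that $K_1\le K_n$, and that the event in Lemma \ref{false} does not occur. Then $\hat K\ge K_1$ and $|\sigma_N/\hat s_{\hat K}-1|<\delta$. Let $n\to\infty$ and then $K_1\to\infty$. Lemmas \ref{pass} and \ref{false} show that $\hat s_{\hat K}/\sigma_N\to1$ in probability. Since $n/N\to7$, $\hat d\to d$ and $\sigma_n/\sigma_N\to7^{1/2+d}$, it follows that $\hat\sigma_n/\sigma_n\to1$. The assertion about the interval follows from (\ref{clt}) and Slutsky's theorem. $\square$

\subsection*{Proof of Theorem \ref{eta}}
Put $K_*=\lceil\max\{\log_2(8/\eta),\ 2/(1/2-d)\}\rceil$. By Lemma \ref{cand}, for every sufficiently large fixed $K_1$ we have $K_*\le K_0\le K_1\le K_n$ with probability tending to one. Let $E_n$ be the event that
\[
|\hat s_j^2/\sigma_N^2-1|<2^{-j}\qquad\text{for all }K_*\le j\le K_1.
\]
By Lemma \ref{cand} and Markov's inequality,
\[
\limsup_{n\to\infty}P(E_n^c)\le\sum_{j\ge K_*}3\cdot2^{\,j-j^2(1/2-d)}\le\sum_{j\ge K_*}3\cdot2^{-j}\le\eta.
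\]
On $E_n$ we have $|\log(\hat s_j/\sigma_N)|\le2^{-j}$ for $K_*\le j\le K_1$. So $K_1$ satisfies the condition that defines $\tilde K$, and $\tilde K\ge K_1$. Applying this condition with $K=\tilde K$ and $j=K_1$, we get
\[
|\log(\hat s_{\tilde K}/\sigma_N)|\le3\cdot2^{-K_1}.
\]
Since $K_1$ can be taken arbitrarily large, the first assertion follows as at the end of the preceding proof. For the second, (\ref{clt}) shows that the asymptotic probability of missing $\mu$ is at most
\[
\eta+P\big(|N(0,1)|>(1-\delta)z_{(\alpha-\eta)/2}\big).
\]
Let $\delta\to0$. $\square$

\subsection*{Proof of Theorem \ref{main}}
Theorem \ref{pos} gives (a)$\Rightarrow$(b) and the last assertion. If (b) holds, then by (\ref{clt}) the normal distribution function with mean zero and standard deviation $\hat\sigma_n/n$ satisfies (c).

Suppose that (c) holds, and let $\hat q_-$ and $\hat q_+$ be the lower and upper quartiles of $\hat G_n$. By (\ref{clt}), $n\hat q_\pm/\sigma_n\to\pm z_{1/4}$ in probability. So the interval $[\bar X_n-\hat q_+,\ \bar X_n-\hat q_-]$ has asymptotic coverage $1/2$ and satisfies (d).

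Finally, the coefficients attached to $\mathcal L_d$ belong to $\mathcal A_d$. If $J(F)<\infty$, Theorem \ref{neg} shows that the two requirements in (d) are incompatible. Hence (d)$\Rightarrow$(a). $\square$

\end{document}
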